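# Detecting multiple periodicities in observational data: the worst-case false alarm probability

Claude

*Autonomous unpublished manuscript*

## Abstract

When $n$ sinusoids are fitted to a noisy time series, the claim that all of them exist must be tested against every signal with fewer components, however weak or poorly resolved. Baluev (2013a) proposed $2^n-1$ significance tests for this purpose, with thresholds computed for pure noise. He left open whether these thresholds remain correct once many components have entered the base model.

We determine the worst-case false alarm probability (FAP) of this procedure, with no assumption on amplitudes or frequency separations. Let $W$ be the normalized width of the frequency range. For fixed $n$, and timings that follow a bounded density with arbitrary gaps, the worst case asymptotically equals the FAP of the ordinary periodogram, and the $n$ single-frequency tests suffice. For regular sampling this persists up to $n=c\log W$.

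That order is sharp. For every non-degenerate sampling, the worst-case probability of passing all the tests is at least $\Pr(\chi^2_{n-2}>2z)$, where $z$ is the single-frequency threshold. For regular sampling the correct threshold has order $n+\log W$. Finally, three clumps of data with a vanishing share of the weight can drive the FAP to one already for $n=2$.

## 1 Introduction

The radial velocity curve of a planetary system may contain several periodicities, and the light curve of a pulsating star may contain hundreds. Their number is usually decided by asking whether the last component reduces $\chi^2$ by more than noise would. The calibration is taken from the periodogram of pure noise, whose maximum is well understood (Davies 1987; Baluev 2008).

The data under the null hypothesis are not pure noise, however. They contain other sinusoids, some of which may be barely detectable or unresolved, and the frequencies of these sinusoids are refitted together with the new one.

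Baluev (2013a, hereafter B13) took up this difficulty using the multi-frequency statistic of Foster (1995). He argued that a claim of $n$ components must be tested against all $2^n-1$ proper subsets of them, and he derived the pure-noise approximation
$$
{\rm FAP}\lesssim M_m(z)={\rm const}_m\,W^m e^{-z}z^{3m/2-1} \tag{1}
$$
for a test involving $m$ frequencies. The procedure is implemented in Baluev (2013b). Its use with sinusoids in the base model rests on a linearization. Section 5 of B13 warns that this may fail after many components have been extracted, and leaves the question for future work.

The closest statistical results concern order selection for a fixed signal as the record grows (Quinn 1989; Kavalieris & Hannan 1994). In that setting Nadler & Kontorovich (2011) calibrated the test by extreme-value theory. Every true component then becomes strong and resolved, so the difficulty disappears in the limit. Juditsky & Nemirovski (2015) give guarantees that are uniform in the frequencies, but for tests of a different kind. We know of no earlier result on the size of the least-squares test over the whole null hypothesis.

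We obtain that size here, and find the number of components at which the usual calibration breaks down. Section 2 gives the definitions and Section 3 states the results. Section 4 derives the uniform significance levels. Section 5 treats the breakdown for many components, and Section 6 gives a counterexample with two.

## 2 Multi-frequency periodogram and the sampling

The data are $x_i=\mu(t_i)+\epsilon_i$, $i=1,\dots,N$. The errors are independent centred Gaussians with known variances $1/w_i$. We write
$$
\langle u\rangle=\sum_i w_iu(t_i),\qquad \|u\|^2=\langle|u|^2\rangle,\qquad \|u\|_0^2=\int_{-1/2}^{1/2}|u|^2dt .
$$
Thus $\langle\epsilon u\rangle$ has variance $\|u\|^2$ for real $u$. Units are chosen so that $\sum w_i=1$ and $t_i\in[-T,T]$, with a fixed $T\ge1/2$.

Frequencies range over $(0,W]$. For the samplings described below, this $W$ differs from the one in (1) by a bounded factor. We put $L=\log W$, $Q=n+L$ and $e_f(t)=e^{2\pi ift}$.

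For a finite set $F$ of frequencies, $V(F)$ is the real span of $\cos2\pi ft$ and $\sin2\pi ft$, $f\in F$. The set $\mathcal S_n$ is the union of the $V(F)$ with $|F|\le n$. The multi-frequency periodogram and its supremum are
$$
z(F)=\tfrac12\left[\|x\|^2-{\rm dist}^2(x,V(F))\right],\qquad
Z_n=\tfrac12\left[\|x\|^2-{\rm dist}^2(x,\mathcal S_n)\right]. \tag{2}
$$
We denote by $Z_n^0$ the value of $Z_n$ for the noise $\epsilon$ alone. Since the supremum need not be attained, we call an $n$-element set $\hat F$ *near-maximal* if $z(\hat F)\ge Z_n-1$.

We compare the timings with a probability density $p$ on $[-T,T]$ by means of
$$
\Delta=\sup_I\ \sup_{|f|\le2W}\left|\langle e_f1_I\rangle-\int_Ie_f\,p\,dt\right|,
$$
where $I$ runs over intervals. We consider two regimes as $W\to\infty$.

**(A) Arbitrary gaps.** The number $n$ is fixed. The density $p$ may depend on $W$ but is bounded by a constant, and $\Delta=o(1/L)$.

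**(B) Regular sampling.** The density $p$ is fixed and has bounded variation. It is bounded away from zero on a finite union $S\supset[-1/2,1/2]$ of closed intervals, and vanishes elsewhere. All $t_i$ lie in $S$, and $\Delta\le W^{-\eta}$ for a fixed $\eta>0$.

Regime (A) allows daily and seasonal gaps, with the strong aliases they produce. For $N$ equally weighted times drawn independently from $p$, one has $\Delta=O(\sqrt{\log(NW)/N})$ in probability, so $N\gg L^3$ is enough. Regime (B) includes evenly spaced data, scanned up to any fixed fraction below one of the Nyquist frequency, for which $\Delta=O(1/N)$.

Positive constants $C$ and $c$ may depend on the fixed quantities of the regime, but never on the signal. In particular, they may depend on $n$ in (A) but not in (B).

We call a sampling *non-degenerate* if $\|g\|_0\le\kappa\|g\|$ for all $g\in\mathcal S_{2n}$ and some finite $\kappa$. This is a condition on one finite data set.

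## 3 Significance under a composite null hypothesis

The null hypothesis is $\mu\in\mathcal S_{n-1}$. Let $z_m$ be the threshold for a test that removes $m$ components. For fixed $m$ and a fixed nominal level, (1) gives $z_m=mL+O(\log L)$.

Implementations differ in how thoroughly they refit the remaining frequencies. We cover them by two extreme rules.

* **Rule "one"** accepts if some near-maximal $\hat F$ has $z(\hat F)-z(\hat F\setminus\{f\})>z_1$ for every $f\in\hat F$. It uses only the $n$ single-frequency tests and refits no frequency.
* **Rule "all"** accepts if $Z_n-Z_{n-m}>z_m$ for $m=1,\dots,n$. A tuple close enough to the supremum then passes all $2^n-1$ tests, however the base models are refitted.

Let ${\rm FAP}^{\rm one}$ and ${\rm FAP}^{\rm all}$ be the suprema of the acceptance probabilities over $\mu\in\mathcal S_{n-1}$. Clearly ${\rm FAP}^{\rm all}\le{\rm FAP}^{\rm one}$.

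**Theorem 1.** *Assume (A), or assume (B) and $n\le cL$. There is $\rho=\rho(W)\to0$ such that the following holds for large $W$.*

*(a) Let $k<n$ and $\mu\in\mathcal S_k$. With probability at least $1-CW^{-1/10}$, for each $m\le n-k$, every near-maximal $\hat F$ contains $m$ frequencies whose deletion lowers $z(\hat F)$ by at most $Z_m^0+\rho$. In particular,*
$$
Z_n-Z_{n-m}\le Z_m^0+\rho . \tag{3}
$$

*(b) For any thresholds,*
$$
\Pr(Z_1^0>z_1+\rho)-CW^{-1/10}\le{\rm FAP}^{\rm all}\le{\rm FAP}^{\rm one}\le\Pr(Z_1^0>z_1-\rho)+CW^{-1/10}. \tag{4}
$$

Inequality (3) justifies pure-noise thresholds for tests with sinusoids in the base model. By (4), the $2^n-1-n$ multi-frequency tests do not lower the asymptotic worst case. Any Rice–Davies bound $M(z)=(a\sqrt z+b)e^{-z}$ for the ordinary periodogram gives
$$
{\rm FAP}^{\rm one}\le e^{\rho}M(z_1)+CW^{-1/10}.
$$
The same variable $Z_1^0$ controls every order $n>k$, so trying all admissible orders needs no multiplicity correction to the leading term.

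**Theorem 2.** *(a) For $n\ge3$, every non-degenerate sampling and any thresholds,*
$$
{\rm FAP}^{\rm all}\ge\Pr(\chi^2_{n-2}>2z_1). \tag{5}
$$

*(b) Assume (B) and $n\le W^c$. For large $W$ the sampling is non-degenerate. For every $\mu\in\mathcal S_{n-1}$, with probability at least $1-CW^{-1/10}$,*
$$
Z_n-Z_{n-1}\le C(n+L). \tag{6}
$$

In regime (B) the usual threshold is therefore valid for $n\le c\log W$. Its worst-case FAP tends to one if $n/\log W$ stays above any constant greater than 2. For $n\le W^c$, the smallest valid threshold for $Z_n-Z_{n-1}$ at a fixed level has order $n+\log W$.

The bound (5) involves no asymptotics. A normalized width of 1000 and a nominal FAP of $0.01$ give $z_1\approx12.8$. The right-hand side of (5) is then about $0.012$, $0.11$ and $0.6$ for $n=14$, $20$ and $30$.

**Theorem 3.** *Let $n=2$ and $z_m=mL+O(\log L)$. Let $\gamma\le1$ satisfy $\gamma L/\log L\to\infty$. There are samplings with $\Delta=O(\gamma)$, relative to the uniform density, for which ${\rm FAP}^{\rm all}\to1$.*

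So the requirement $\Delta=o(1/L)$ in (A), which resembles the condition of Berman (1964) for Gaussian maxima, is sharp up to a factor $\log\log W$.

## 4 Uniform significance levels

The proof compares two uses of a spare sinusoid. On an isolated noise peak it gains about $L$. We shall show that in a best fit it gains only $Cn$ plus a small fraction of $L$ near the true frequencies, even if all the other components are rearranged. The main task is to obtain this estimate for unseparated frequencies without losing a logarithmic factor.

### 4.1 Splitting a signal into blocks

An *exponential sum* is a finite complex combination of the $e_f$ with real $f$. A *cell* is an interval $[j,j+1)$ with integer $j$.

**Lemma 1.** *Every $K$-element set $F\subset\mathbb R$ is covered by a system of blocks $I_a$ with the following properties. Each block is a run of $l_a$ consecutive cells and meets $F$. The blocks have disjoint closures, and $\sum l_a\le5K$.*

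*Let the integer $\xi_a$ be the point of $\overline{I_a}$ nearest to zero. For an exponential sum $h$ with frequencies in $F$, let $h_a=e_{\xi_a}g_a$ be its part with frequencies in $I_a$. Then there are $\beta_a\ge0$ such that*
$$
|g_a(t)|\le\beta_a\,e^{C_0l_a(1+|t|)}\quad(t\in\mathbb C),\qquad\sum_a\beta_a^2\le\|h\|_0^2, \tag{7}
$$
*where $C_0$ is an absolute constant.*

*Proof.* We start from a Christoffel function, whose discrete version Ostrovskii (2024) used as a reproducing filter. Let $\phi_1,\dots,\phi_K$ be an orthonormal basis of ${\rm span}\{e_f:f\in F\}$ in $L^2[0,1/2]$. For real $\xi$ put
$$
\Psi(\xi)=1-2\sum_{j}\left|\int_0^{1/2}\overline{\phi_j}\,e_\xi\,dt\right|^2 .
$$
By Bessel's inequality $0\le\Psi\le1$, and $\Psi=0$ on $F$. Plancherel's theorem gives $\int(1-\Psi)=2K$. Also, $\Psi$ extends to an entire function of exponential type at most $\pi$, so $|\Psi(\zeta)|\le e^{\pi|{\rm Im}\,\zeta|}$.

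Mark a cell if it meets $F$ or if $\Psi<1/2$ throughout it. At most $5K$ cells are marked. The blocks are the maximal runs of marked cells that meet $F$. Each of the two cells adjoining a block avoids $F$ and contains a *good point*, where $\Psi\ge1/2$.

Write $h=\sum_{f\in F}d_fe_f$, and put
$$
R(\zeta)=\sum_{f\in F}\frac{d_f}{\zeta-f},\qquad H=\Psi R .
$$
The function $H$ is entire, of type at most $\pi$. Let $\hat h$ be the Fourier transform of $h1_{[-1/2,1/2]}$. By the Paley–Wiener theorem, $\sum d_f\Phi(f)=\int\hat h\,\Phi$ for every $\Phi\in L^2(\mathbb R)$ of type at most $\pi$. Taking $\Phi(\xi)=[\Psi(s)-\Psi(\xi)]/(s-\xi)$ gives
$$
H(s)=\int\frac{\Psi(s)-\Psi(\xi)}{s-\xi}\,\hat h(\xi)\,d\xi .
$$
The Hilbert transform is unitary and $|\Psi|\le1$ on the real line. Hence $\|H\|_{L^2(\mathbb R)}\le2\pi\|h\|_0$.

Convolution with $(\cos\pi\zeta-\cos2\pi\zeta)/(\pi\zeta)^2$ reproduces $H$. For $|\zeta-\xi_a|\le10\,l_a$ this gives
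$$
|H(\zeta)|\le e^{Cl_a}\beta'_a,\qquad\beta'_a=\int\frac{|H(s)|\,ds}{1+(s-\xi_a)^2}.
$$
The $\xi_a$ are distinct integers, so the Cauchy–Schwarz inequality yields $\sum\beta_a'^2\le C\|h\|_0^2$.

To pass from $H$ to $R$, let $s$ be a good point. Let $\zeta$ satisfy $y=|{\rm Im}\,\zeta|>0$ and $|\zeta-s|\le2y$. On the disc $D(s,3y)$ the function $3\pi y-\log|\Psi|$ is non-negative and superharmonic, so its mean there is at most $3\pi y+\log2$. Its mean on the smaller disc $D(\zeta,y/2)$ is at most 36 times that bound. Since $\log|R|=\log|H|-\log|\Psi|$ is subharmonic on the smaller disc,
$$
|R(\zeta)|\le e^{C(1+y)}\sup_{D(\zeta,y/2)}|H| .
$$

Surround $I_a$ by a rectangle, symmetric about the real axis, whose vertical sides pass through good points of the two adjoining cells. Let its half-height equal its width, which is at most $3l_a$. The last two estimates give $|R|\le e^{Cl_a}\beta'_a$ on its boundary. The residue formula
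$$
g_a(t)=\frac1{2\pi i}\oint e^{2\pi i(\zeta-\xi_a)t}R(\zeta)\,d\zeta
$$
now gives (7), with $\beta_a$ a constant multiple of $\beta_a'$. ∎

By the block system of a set $F\subset(0,W]$ we mean that of $F\cup(-F)$.

Lemma 1 implies a *boundedness principle*. Fix $n$, $W$ and a non-degenerate sampling. Then a $\|\cdot\|$-bounded family in $\mathcal S_{2n}$ is bounded, with each derivative, on compact subsets of $\mathbb C$. The same holds for locally uniform limits of elements of $\mathcal S_{2n}$.

Lemma 1 also shows that even sampling is non-degenerate when $N\ge4n$ and $W$ is below the Nyquist frequency. Otherwise compactness would give a non-zero exponential polynomial of order at most $4n$, with frequencies in $[-W,W]$, that vanishes at all $t_i$. The confluent Vandermonde determinant excludes this.

### 4.2 Spectral leakage

Given a symmetric set $\mathcal A\ni0$, we call $f$ and $f'$ *linked* if $f-f'$ or $f+f'$ belongs to $\mathcal A$. For the rest of Section 4 we assume (A), or (B) with $n\le W^c$, and take $W$ large.

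**Lemma 2.** *(i) Every exponential sum $h$ with at most $4n$ frequencies in $[-W,W]$ satisfies*
$$
c\|h\|_0^2\le\|h\|^2\le C\int_{-T}^T|h|^2dt .
$$

*(ii) There are a set $\mathcal A$ meeting at most $CQ^7$ cells and a number $\delta$, with $\delta nL\to0$, having the following property. If $|F|,|F'|\le2n$ and no element of $F$ is linked to one of $F'$, then*
$$
|\langle uv\rangle|\le\delta\|u\|\,\|v\|,\qquad u\in V(F),\ v\in V(F').
$$
*In regime (B) one can take $\mathcal A=[-Q^7,Q^7]$.*

For continuous observation, near-orthogonality of distant frequency clusters is due to Chen et al. (2016); see also Cai et al. (2026). We prove the version needed here.

*Proof.* Integration by parts gives, for an interval $I$ and $|f|\le2W$,
$$
\left|\langle e_fg1_I\rangle-\int_Ie_f\,g\,p\,dt\right|\le C\Delta\,\sup_I\,(|g|+|g'|). \tag{8}
$$

*Regime (A).* By Lemma 1, a sum $h$ as in (i) has at most $4n$ parts $e_{\xi_a}g_a$, with $|\xi_a|\le W$ and $|g_a(t)|\le C\|h\|_0$ for complex $|t|\le2T$. This proves the upper bound in (i). With (8) it also gives, for two such sums,
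$$
\langle uv\rangle=\int uv\,p\,dt+O(\Delta)\|u\|_0\|v\|_0 . \tag{9}
$$

The Turán–Nazarov inequality (Nazarov 1994) states that $\sup_I|h|\le(C|I|/|E|)^{K-1}\sup_E|h|$ for a sum with $K$ real frequencies and a measurable $E\subset I$. Since $p$ is bounded, the set where $|h|\le c\sup_{[-T,T]}|h|$ therefore has $p$-measure at most $1/2$ for small $c$. Together with (9), this proves the lower bound in (i).

For integer $\xi$ put
$$
\Omega(\xi)^2=\sum_{j\ge0}\left|\int e_\xi\,(t/2T)^jp\,dt\right|^2 .
$$
Bessel's inequality on unit intervals gives $\sum_\xi\Omega(\xi)^2\le C$. So $\Omega>L^{-2}$ at no more than $CL^4$ integers. Let $\mathcal A$ be the closed $40n$-neighbourhood of these integers.

For unlinked $F$ and $F'$, the product $uv$ is a sum of boundedly many terms $e_\xi g$, with $\Omega(\xi)\le L^{-2}$ and $|g|\le C\|u\|_0\|v\|_0$ on $|t|=2T$. Taylor expansion and the Cauchy–Schwarz inequality give $|\int e_\xi gp|\le\Omega(\xi)\max_{|t|=2T}|g|$. Thus (ii) holds with $\delta=C(\Delta+L^{-2})$.

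*Regime (B).* Let $I$ be a component of $S$, and let $\|\cdot\|_I$ be the norm of $L^2(I,p\,dt)$. For a sum with $K$ frequencies in $[-B,B]$, Theorems 2.3 and 9.1 of Erdélyi (2017, arXiv numbering) give
$$
\sup_I|h|\le CK\|h\|_I,\qquad\sup_I|h'|\le C(K^{5/2}+K^{1/2}B)\sup_I|h| . \tag{10}
$$

Let $u$ and $v$ have at most $K$ frequencies each, the two sets being at distance at least $G$. For each frequency $f$ of $u\bar v$, take the measure with mass $1/2$ at $0$ and at $1/(2|f|)$. Let $\sigma$ be the convolution of these measures. It is supported in $[0,K^2/G]$, and $\int(u\bar v)(t+s)\,d\sigma(s)=0$ for all $t$.

Let $p_0$ be $p1_I$ with the last stretch of length $K^2/G$ removed. Then $p_0*\sigma$ is supported in $I$ and integrates $u\bar v$ to zero. By bounded variation, it differs from $p1_I$ by at most $CK^2/G$ in $L^1$. So (10) gives
$$
\left|\int_Iu\bar v\,p\,dt\right|\le CK^4G^{-1}\|u\|_I\|v\|_I . \tag{11}
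$$

Now let $h$ have at most $K=8n$ frequencies in $[-W,W]$. Split it at all frequency gaps exceeding $C'K^5$, with $C'$ large. By (11), the pieces satisfy $\sum\|h_s\|_I^2\le2\|h\|_I^2$. Each piece is $e_f$, for some $|f|\le W$, times a sum with frequencies bounded by $C'K^6$. Applying (8) and (10) to each pair of pieces and summing over $I$, we get
$$
\|h\|^2=\left[1+O(K^{10}\Delta)\right]\int|h|^2p\,dt .
$$
For small $c$ the relative error is $O(W^{-\eta/2})$, which proves (i). Polarization and (11) with $G=Q^7$ prove (ii), with $\delta=C(n^4Q^{-7}+W^{-\eta/2})$. ∎

### 4.3 The noise

We use Gaussian concentration and Slepian's lemma (Ledoux & Talagrand 1991). The first says that a supremum of jointly Gaussian standard variables exceeds its mean by $\sqrt{2s}$ with probability at most $e^{-s}$. The second says that increasing their correlations stochastically decreases their maximum.

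**Lemma 3.** *(i) Fix a family of at most $e^E$ block systems. With probability at least $1-W^{-1/10}$,*
$$
\langle\epsilon u\rangle\le\left(C\sqrt n+\sqrt{2E+L/5}\right)\|u\|
$$
*whenever $u\in V(F)$, $|F|\le2n$, and the block system of $F$ belongs to the family.*

*(ii) With probability at least $1-1/W$, the following holds for every set of at most $2n$ frequencies. There are two sinusoids $s_1,s_2$, whose frequencies are linked neither to this set nor to each other, with $\|s_j\|=1$ and $\langle\epsilon s_j\rangle\ge\sqrt{1.6L}$.*

*Proof.* (i) Fix one system and let $\|u\|=1$. By Lemmas 1 and 2, $u=\sum e_{\xi_a}g_a$ with $\sum\beta_a^2\le C$. Apply Cauchy's estimate to (7) on the circle $|t|=2eT$. It bounds the $j$th Taylor coefficient of $g_a$ by $\beta_a(2T)^{-j}$ for $j\ge C_0(1+2eT)l_a$. These terms form a remainder
$$
r=\sum_{j\ge0}(t/2T)^j\sum_ab_{aj}e_{\xi_a},\qquad|b_{aj}|\le\beta_a .
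$$
The $\xi_a$ are distinct integers, so Lemma 2(i) gives $\|r\|\le C$. Moreover,
$$
|\langle\epsilon r\rangle|\le C\sum_j\left(\sum_a\left|\langle\epsilon\,(t/2T)^je_{\xi_a}\rangle\right|^2\right)^{1/2}.
$$
The right-hand side does not depend on $u$ and has expectation at most $C\sqrt n$.

The function $u-{\rm Re}\,r$ has norm at most $C$. It lies in a linear space of dimension at most $C\sum l_a\le Cn$ that depends only on the system. Therefore $\mathbb E\sup_u\langle\epsilon u\rangle\le C\sqrt n$. Concentration and a union bound finish the proof.

(ii) A frequency is linked to at most $CQ^7\le W^{0.01}/(2n)$ integers. We can therefore choose $W^{0.99}$ mutually unlinked integers in $[1,W]$. From them form at least $W^{0.08}$ disjoint groups of $\lceil W^{0.9}\rceil$ elements.

The normalized cosines at these frequencies have mutual correlations at most $\delta$. By Slepian's lemma, the largest noise projection in a group stochastically dominates $\sqrt{1-\delta}\,\max_jX_j+\sqrt\delta\,X_0$, with independent standard normal $X_0,X_1,\dots$. It falls below $\sqrt{1.6L}$ with probability at most
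$$
\Pr\left(\max_jX_j<\sqrt{1.7L}\right)+\Pr\left(\sqrt\delta\,X_0<-0.01\sqrt L\right)\le W^{-2}.
$$
So with probability at least $1-1/W$ every group contains a large projection. Any $2n$ frequencies are linked to at most $W^{0.01}$ groups, which leaves two groups available. ∎

### 4.4 The gain from one cluster

Let $F_0$ be the set of true frequencies, so $|F_0|<n$. The log-likelihood gain of a model $\mu+h$ over the true signal is
$$
\ell(h)=\langle\epsilon h\rangle-\tfrac12\|h\|^2 .
$$
If $\langle\epsilon h\rangle\le a\|h\|$, then $\ell(h)\le a^2/2$. If in addition $\ell(h)\ge0$, then $\|h\|\le2a$.

A *cluster* is a set of at most $2n$ frequencies that is connected by links. A block of a cluster is *free* if it contains no point of $F_0\cup(-F_0)\cup\{0\}$.

Counting the possible positions of all blocks would cost $n\log Q$, which is too much. However, a best fit cannot afford a free block of small energy, and this limits the number of such blocks.

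**Lemma 4.** *With probability at least $1-3W^{-1/10}$ the following holds for every cluster $\mathcal C$. Let $u\in V(\mathcal C)$ satisfy $\ell(u)\ge0$, and let $\|u_a+\overline{u_a}\|^2\ge Q/2$ for every free block $I_a$. Then*
$$
\ell(u)\le\tfrac12\left(C\sqrt n+\sqrt{2E+L/5}\right)^2, \tag{12}
$$
*where $E=Cn+Q^{3/4}$ if $\mathcal C$ meets $F_0$, and $E=Cn+Q^{3/4}+L$ otherwise.*

*Proof.* Choose as an *anchor* a cell containing an element of $\mathcal C$, a true one if possible. There are at most $n$ choices in the first case and $W+1$ in the second.

All blocks lie within $20n$ of the set $\pm({\rm anchor})+\mathcal A+\dots+\mathcal A$, with $2n$ copies of $\mathcal A$. Given the anchor, they thus lie in a deterministic collection of at most $Q^C$ cells. In (A) this holds because $n$ is fixed, and in (B) because $\mathcal A$ is an interval.

A system is determined by its cells, of which there are at most $20n$. Lemma 3(i), applied to all these systems, and the assumption $\ell(u)\ge0$ give the preliminary bound
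$$
\sum_a\beta_a^2\le C\|u\|^2\le CQ\log Q .
$$

For a free block, (7) gives $Q/2\le4\beta_a^2e^{2C_0(1+T)l_a}$. If $l_a\le\log Q/[4C_0(1+T)]$, then $\beta_a^2\ge\sqrt Q/8$. So there are at most $C\sqrt Q\log Q$ free blocks as short as this. Since $\sum l_a\le20n$, there are at most $Cn/\log Q$ longer blocks.

Now count the systems again. Specify one cell in each free block. Given the anchor, the logarithm of the number of choices is at most
$$
C\left(\sqrt Q\log Q+\frac n{\log Q}\right)\log Q=C\sqrt Q\log^2Q+Cn .
$$
Every other block contains one of the known cells meeting $F_0\cup(-F_0)\cup\{0\}$.

It remains to say which of these at most $6n$ cells are used, one for each block, and how far each block extends to either side. The extents are at most $12n$ non-negative integers with sum at most $20n$. This leaves $e^{Cn}$ possibilities.

The system of $\mathcal C$ therefore belongs to a deterministic family of size at most $e^E$. Two more applications of Lemma 3(i), one for each case, give (12). ∎

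### 4.5 Proof of Theorems 1 and 2(b)

There are at most $(3W)^{20n}$ block systems altogether. By Lemma 3(i), outside an event of probability $W^{-1/10}$,
$$
h\in\mathcal S_{2n},\quad\ell(h)\ge-1\quad\Longrightarrow\quad\|h\|^2\le CnL . \tag{13}
$$
We work on the intersection of this event with those of Lemmas 3(ii) and 4.

Let $\hat F$ be near-maximal and let $\hat\nu=\mu+h$ be the least-squares fit in $V(\hat F)$. Then $\ell(h)\ge\ell(h')-1$ whenever $\mu+h'\in\mathcal S_n$. Taking $h'=0$ shows that (13) applies to $h$.

Divide $F_0\cup\hat F$ into connected components. Let $u$ be the part of $h$ on any union of components, and let $v=h-u$. Lemma 2(ii) gives $\|u\|^2+\|v\|^2\le2\|h\|^2$, and so
$$
|\ell(h)-\ell(v)-\ell(u)|=|\langle uv\rangle|\le C\delta nL\le\rho , \tag{14}
$$
with $\rho\to0$. In regime (B) we may take $\rho=C/L$.

The *excess* of a component $\mathcal C$ is $d=|\mathcal C\cap\hat F|-|\mathcal C\cap F_0|$. The excesses add up to $n-|F_0|>0$. Take a component with $d\ge1$ and let $u$ be the part of $h$ on it. We compare $\hat\nu$ with two smaller models.

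1. Restoring the true signal on $\mathcal C$ gives $\mu+v\in\mathcal S_{n-d}$. By (14), the loss in $\ell$ is within $\rho$ of $\ell(u)$.
2. A free block of $\mathcal C$ lies on one side of zero and contains only fitted frequencies. With $y=u_a+\overline{u_a}$, deleting it gives $\hat\nu-y\in\mathcal S_{n-1}$. Since $\hat\nu$ is an orthogonal projection and $y\in V(\hat F)$, the loss is exactly $\|y\|^2/2$.

**Theorem 2(b).** Non-degeneracy follows from Lemma 2(i). Suppose that $Z_n-Z_{n-1}>Q+2$. Each of the two losses is at least $Z_n-Z_{n-1}-1$, so the hypotheses of Lemma 4 hold. It follows that $Z_n-Z_{n-1}\le\ell(u)+2\le CQ$, which is (6).

**Theorem 1(a).** Let $h'\in V(F_0\cup\hat F)$ satisfy $\|h'\|^2\le CnL$ and $\mu+h'\in\mathcal S_{n-j}$, with $j=1$ or $2$. Add $j$ of the sinusoids from Lemma 3(ii), each multiplied by $\sqrt{1.6L}$. By Lemma 2(ii) this increases $\ell$ by at least $0.8jL-o(1)$, and the model stays in $\mathcal S_n$. Hence
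$$
\ell(h)-\ell(h')\ge0.8jL-2 . \tag{15}
$$

If a free block had $\|y\|^2<L$, the choice $h'=h-y$ would contradict (15). So $\|y\|^2\ge L\ge Q/2$. The choice $h'=v$ gives
$$
\ell(u)\ge0.8L\min(d,2)-3 .
$$

Lemma 4 now applies. For $n\le cL$ with small $c$, it gives $\ell(u)\le0.3L$ if $\mathcal C$ meets $F_0$, and $\ell(u)\le1.3L$ otherwise. The only possibility is that $\mathcal C$ avoids $F_0$ and $d=1$. Thus $\mathcal C$ consists of a single fitted frequency.

There are consequently at least $n-k$ such isolated frequencies. Let $u$ now be the part of $h$ on any $m$ of them. By (14), deleting them costs at most $\ell(u)+\rho\le Z_m^0+\rho$. Letting $z(\hat F)\to Z_n$ gives (3).

**Theorem 1(b).** The upper bound is the case $m=1$ of part (a). The lower bound is trivial for $n=1$. For $n\ge2$, fix $W$ and a set $F_0$ of $n-1$ frequencies, and let
$$
\mu=\theta\sum_{f\in F_0}\cos2\pi ft,\qquad\theta\to\infty .
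$$

Suppose that $\nu\in\mathcal S_{n-1}$, with frequencies $f_j$, stays at bounded distance from $\mu$. Apply $\prod_j(d^2/dt^2+4\pi^2f_j^2)$ to $\nu-\mu$. This operator annihilates $\nu$, so the boundedness principle gives $\theta\prod_j(f_j^2-f^2)=O(1)$ for every $f\in F_0$. Each true frequency must therefore be approached by some $f_j$.

It follows that $Z_n-Z_{n-2}\to\infty$ for each realization of the noise. It also follows that, for large $\theta$, every fit in $\mathcal S_{n-1}$ with $\ell\ge0$ has all its frequencies within 1 of $F_0$.

The frequencies linked to such points occupy at most $CnQ^7$ cells. The single frequencies in one cell have boundedly many block systems. By Lemma 3(i), outside a further event of probability $W^{-1/10}$, the noise periodogram is at most $0.3L$ on these cells. Since $Z_1^0\ge0.8L$ by Lemma 3(ii), the supremum $Z_1^0$ is approached at unlinked frequencies.

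Adding the corresponding sinusoid to a fit in $\mathcal S_{n-1}$, and using (13) and Lemma 2(ii), gives $Z_n-Z_{n-1}\ge Z_1^0-\rho$. None of the exceptional events depends on $\theta$. Fatou's lemma completes the proof of (4). ∎

## 5 Breakdown for many components

We now prove Theorem 2(a). The limit of a likelihood ratio is governed by the local shapes of the two models (Chernoff 1954), and singular points can spoil the usual calibration (Drton 2009). We construct signals near which one more sinusoid releases at least $n-2$ degrees of freedom.

Put $k=n-1\ge2$ and ${\sf D}=-i\,d/dt$, and fix $\omega\in(0,2\pi W)$. In this section everything is fixed except a parameter $\tau\to0^+$, and constants may depend on all the fixed quantities. For $j=1,\dots,k+1$ define
$$
a_j=\frac{j^{-k}}{\prod_{1\le l\le k+1,\ l\ne j}(j-l)},\qquad\lambda_m=\sum_{j=1}^{k+1}a_jj^m .
$$
The number $\lambda_m$ is the $k$th divided difference of $y^{m-k}$ at the points $1,\dots,k+1$. Hence $\lambda_m=0$ for $k\le m<2k$, while $\lambda_{k-1}=(-1)^k/(k+1)!\ne0$.

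Our signal is
$$
\mu={\rm Re}\left[e^{i\omega t}P(t)\right],\qquad P(t)=A\sum_{m<k}\lambda_m\frac{(i\tau t)^m}{m!},\qquad A=\tau^{1/2-2k}. \tag{16}
$$
It is a limit of sums of $k$ sinusoids with merging frequencies. Acceptance probabilities are continuous in $\mu$, so such limits may be used to bound ${\rm FAP}^{\rm all}$ from below.

Consider the functions
$$
{\rm Re}\left[e^{i\omega t}\sum_{m<2k}\gamma_m\frac{(it)^m}{m!}\right].
$$
Let $\mathcal L_1$ consist of those with $\gamma_m$ real for $m>k$. Let $\mathcal L_0\subset\mathcal L_1$ consist of those with $\gamma_k,\gamma_{k+1}$ real and $\gamma_m=0$ for $m>k+1$. The real dimensions are $3k+1$ and $2k+2$. These functions are limits of elements of $\mathcal S_{2k}$, so non-degeneracy ensures that sampling preserves both dimensions.

**With $k+1$ sinusoids, every element of $\mathcal L_1$ is a limit of $\nu-\mu$.** The map $(a'_j,y_j)\mapsto(\sum_ja'_jy_j^m)_{m<2k}$ is a submersion at $(a_j,j)$. Indeed, all $a_j$ are non-zero and the confluent Vandermonde matrix has full rank. Since $A\tau^m\to\infty$ for $m<2k$, we can choose real $(a'_j,y_j)\to(a_j,j)$ with
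$$
\sum_ja'_jy_j^m=\lambda_m+\frac{{\rm Re}\,\gamma_m}{A\tau^m},\qquad m<2k .
$$
Choose also real $v_j=O(\tau^{-k})$ with $\sum_jv_j(\tau y_j)^m={\rm Im}\,\gamma_m$ for $m\le k$.

Apply ${\sf D}^m$ at $t=0$ to
$$
\sum_j(Aa'_j+iv_j)e^{i\tau y_jt}-P(t).
$$
The real part equals ${\rm Re}\,\gamma_m$ for $m<2k$, and is $O(C^m\tau^{1/2})$ for larger $m$. The imaginary part equals ${\rm Im}\,\gamma_m$ for $m\le k$, and is $O(C^m\tau)$ for larger $m$. So the function converges locally uniformly to $\sum\gamma_m(it)^m/m!$. Multiplying by $e^{i\omega t}$ and taking real parts proves the claim.

**With $k$ sinusoids, every finite limit of $\nu-\mu$ lies in $\mathcal L_0$.** Let $\nu\in\mathcal S_k$ keep $\|\nu-\mu\|$ bounded along a sequence $\tau\to0$. Write its angular frequencies as $\omega_j=\omega+\tau y_j$, padding the list arbitrarily to length $k$. Put
$$
q(y)=\prod_j(y-\tau y_j),\qquad\prod_j(y-y_j)=y^k+\sum_{l<k}b_ly^l .
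$$

The operator $\prod_j({\sf D}^2-\omega_j^2)$ annihilates $\nu$. By the boundedness principle it therefore maps $\mu$ to a bounded function. That function is
$$
{\rm Re}\left[e^{i\omega t}\prod_j({\sf D}+\omega+\omega_j)\,q({\sf D})P\right].
$$
Each factor ${\sf D}+\omega+\omega_j$ has a uniformly bounded inverse on polynomials of degree below $k$. So the polynomial $q({\sf D})P=\sum_{m<k}r_m(it)^m/m!$ is bounded. Its coefficients are real and equal to
$$
r_m=\tau^{m-k+1/2}\sum_{l=0}^{k-1-m}b_l\lambda_{l+m}. \tag{17}
$$

This system is triangular, with $\lambda_{k-1}\ne0$ on the diagonal. Hence all $b_l$ are $O(\tau^{1/2})$, and all $y_j$ tend to zero. A padded frequency could have been kept away from $\omega$, so this also proves that
$$
{\rm dist}(\mu,\mathcal S_{k-1})\to\infty . \tag{18}
$$

Now we use the fact that the frequencies are real. With $B=|b_{k-1}|+|b_{k-2}|$,
$$
\sum_jy_j^2=b_{k-1}^2-2b_{k-2}\le CB .
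$$
Thus $b_l=O(B^{3/2})$ for $l\le k-3$. The equations (17) with $m=1$ and $m=0$ then give $B\le C\tau^{k-3/2}+CB^{3/2}$. Since $B\to0$, we get $B=O(\tau^{k-3/2})$. Substituting back into (17) shows that $r_m=O(\tau^{m-1})\to0$ for $m\ge2$.

Write $\nu-\mu={\rm Re}[e^{i\omega t}g]$, where $g+P$ is a combination of the $e^{i\tau y_jt}$. We check that $g$ is locally bounded. Put
$$
U_+(y)=(y-\omega)^kq(y-\omega),\qquad U_-(y)=U_+(-y).
$$
Then $U_+({\sf D})$ annihilates $e^{i\omega t}g$, and $U_-({\sf D})$ annihilates its conjugate. These polynomials converge to the coprime pair $(y\mp\omega)^{2k}$. So $1=V_+U_++V_-U_-$ for polynomials $V_\pm$ of bounded degrees and coefficients. Hence $e^{i\omega t}g=2(V_-U_-)({\sf D})(\nu-\mu)$, which is bounded on compact subsets of $\mathbb C$.

Finally, $q({\sf D})g=-q({\sf D})P$ and $q(y)\to y^k$. Every subsequential limit of $g$ therefore satisfies ${\sf D}^kg=\gamma_k+\gamma_{k+1}it$ with real $\gamma_k,\gamma_{k+1}$. This places the limit of $\nu-\mu$ in $\mathcal L_0$.

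**The false alarm probability.** For each realization of the noise, the two claims and (2) give
$$
\liminf_{\tau\to0}\,2(Z_n-Z_{n-1})\ge{\rm dist}^2(\epsilon,\mathcal L_0)-{\rm dist}^2(\epsilon,\mathcal L_1).
$$
The right-hand side has the $\chi^2$ distribution with $k-1=n-2$ degrees of freedom. By (18), $Z_n-Z_{n-m}\to\infty$ for every $m\ge2$, so all the multi-frequency tests are eventually passed. Fatou's lemma proves (5). ∎

## 6 A double-frequency counterexample

The signal (16) needs very large amplitudes. With clumped timings, one weak sinusoid is enough, as we now show in proving Theorem 3.

Take $N=4\lceil W\rceil$ equidistant points $j/N$ in $[-1/2,1/2)$, each of weight $1/N$. Add observations of weight $\gamma$ at each of the epochs $-1/4$, $0$ and $1/4$, representing three short intensive runs. After normalization $\Delta=O(\gamma)$. Normalization only changes the unit of $x$, so we omit it.

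The subscripts r and c will refer to the regular points and the clumps. Put $s=\sqrt{2L}$ and
$$
\mu(t)=\frac s{\sqrt2}\cos2\pi t .
$$
All estimates below hold with probability tending to one. Since $\|\epsilon\|_{\rm c}$ is bounded in probability, $Y=\frac12\|x\|_{\rm c}^2=[\frac12+o(1)]\gamma L$. The statistic $Z_m$ is the supremum over $\nu\in\mathcal S_m$ of
$$
\Gamma(\nu)=\langle x\nu\rangle_{\rm r}-\tfrac12\|\nu\|_{\rm r}^2+Y-\tfrac12\|x-\nu\|_{\rm c}^2 .
$$

**Two false sinusoids can fit the clumps and two noise peaks at once.** Let $\cos\phi=1/4$, and put
$$
\nu=s\sqrt2\,\left[\cos(2\pi ft+\phi)+\cos(2\pi f't-\phi)\right],
$$
with integers $f\equiv1$ and $f'\equiv5\pmod 8$ in $[2,W]$. On the clumps, both $\nu$ and $\mu$ take the values $(0,s/\sqrt2,0)$.

On the regular points, these cosines multiplied by $\sqrt2$ are orthonormal and orthogonal to $\mu$. Their noise projections are independent standard normal variables, about $W/8$ in each residue class. We can therefore choose $f$ and $f'$ with both projections at least $s-O(\log L/s)$. This gives
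$$
Z_2\ge2L+Y-O(\log L). \tag{19}
$$

**One sinusoid cannot fit both the clumps and a noise peak.** We first show that every $\nu\in\mathcal S_1$ satisfies $\langle x\nu\rangle_{\rm r}\le s'\|\nu\|_{\rm r}$, with $s'=s+O(\log L/s)$.

For frequencies below $L^2$, Lemma 3(i) applied to the regular points bounds the noise contribution by $0.4s\|\nu\|_{\rm r}$. The signal contributes at most $\|\mu\|_{\rm r}\|\nu\|_{\rm r}=0.5s\|\nu\|_{\rm r}$.

For higher frequencies, $\sqrt2\cos(2\pi ft+\varphi)$ has norm $1+O(L^{-2})$, and its inner product with $\mu$ is $O(sL^{-2})$. A union bound over a grid of step $1/L$ in $(f,\varphi)$ bounds its noise projection by $s+O(\log L/s)$. Bernstein's inequality for trigonometric polynomials bounds the error between grid points by $O(s/L)$.

Consequently,
$$
\Gamma(\nu)\le\tfrac12s'^2+Y-\tfrac12(\|\nu\|_{\rm r}-s')^2-\tfrac12\|x-\nu\|_{\rm c}^2 .
$$
Write $\nu=a\cos\omega t+b\sin\omega t$. If $\nu$ differs from $\mu$ by more than $s/100$ at some clump, the last term costs at least $c\gamma L$. Otherwise the three clump values give $0.69s\le a\le0.72s$, then $|\cos(\omega/4)|\le0.02$, and then $|b|\le0.02s$. In that case $\|\nu\|_{\rm r}\le0.75s$, and the preceding term costs at least $cL$. In either case
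$$
Z_1\le L+Y-c\gamma L+O(\log L). \tag{20}
$$

By (19) and (20), both $Z_2-z_2$ and $Z_2-Z_1-z_1$ are at least $c\gamma L-O(\log L)$, which tends to infinity. All three tests thus confirm two periodicities, although the signal contains one. ∎

## 7 Conclusions

For a fixed number of components, and timings that follow a bounded density, the ordinary single-frequency FAP is also the worst-case FAP of a multi-component detection. Weak components, unresolved components and the aliases caused by gaps do not raise it asymptotically. The additional multi-frequency tests do not lower it.

For regular sampling the same is true up to a number of components of order $\log W$. Beyond that order the threshold must grow linearly with $n$, which answers the question left open in B13. The full set of $2^n-1$ tests prevents neither this breakdown nor the one caused by clumped timings.

We have assumed Gaussian errors of known variance and no free offset, and have considered tuples that nearly maximize the periodogram. The guarantee concerns the number of components, not the accuracy of each frequency. The constant $c$ in Theorem 1 is not evaluated, so the transition is located only between $c\log W$ and $[2+o(1)]\log W$. The signals of Section 5 are unresolved multiplets of very large amplitude, and the usual threshold may well last longer if such signals can be excluded on physical grounds.
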